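# Minimum-Weight Bibranching by One Minimum-Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keijsper and Pendavingh showed that a minimum-weight bibranching in a digraph with $n$ vertices, $m$ arcs and vertex partition $(S,T)$ can be found in time $O(n'(m+n\log n))$, where $n'=\min\{|S|,|T|\}$. We give a short proof of this theorem, including the construction of an integral optimal dual solution for nonnegative integer weights. The algorithm consists of four calls to the classical branching algorithm and one ordinary minimum-cost flow computation, with flow value $n'+1$.

## 1. INTRODUCTION

Consider a digraph $D=(V,A)$ with $n$ vertices and $m$ arcs, and a partition of $V$ into nonempty sets $S$ and $T$. Following Schrijver [13], we call $B\subseteq A$ a *bibranching* if, using only arcs of $B$, every vertex of $S$ can reach $T$ and every vertex of $T$ can be reached from $S$. When $S=\{r\}$, the minimal bibranchings are the *$r$-branchings*, that is, the spanning trees directed away from $r$. When all arcs go from $S$ to $T$, the bibranchings are the edge covers.

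We study the following problem.

*Given:* $D$, $S$, $T$ and weights $w:A\to\mathbb Z_+$.

*Find:* a bibranching $B$ minimizing $w(B)=\sum_{a\in B}w(a)$.

Negative weights add nothing new: give the negative arcs weight zero, solve the problem, and add all of them to the answer. We assume that a bibranching exists, which can be tested in linear time and implies $n\le 2m$. Loops and arcs from $T$ to $S$ are never needed, and we delete them.

Schrijver [13] proved a min-max theorem for this problem and obtained a polynomial algorithm from the ellipsoid method. Keijsper and Pendavingh [11] gave a primal-dual algorithm with running time $O(n'(m+n\log n))$, where $n'=\min\{|S|,|T|\}$. Babenko [1] gave a scaling algorithm with running time $O(m\sqrt n\log n\log(nW))$, where $W$ is the largest weight. Polynomial solvability also follows from reductions to weighted matroid intersection (see [14]) and to valuated matroid intersection (Takazawa [15], see also [12]). These reductions do not by themselves give the bound of [11].

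The algorithm of [11] keeps changing a laminar family of vertex sets. It contracts sets between shortest path searches and expands them during the searches, and much of the proof and implementation is devoted to controlling this. We show that the family can be computed once, at the start.

As in [15], we first choose a set $F$ of $S$–$T$ arcs and then complete it by a branching on each side. Takazawa shows that the cost of completion is a discrete convex function. We use an explicit formula instead: each member of a fixed laminar family incurs a fixed penalty if $F$ misses it. Choosing $F$ is then an ordinary flow problem. Section 2 gives the algorithm and proves it correct, and Section 3 counts the time.

We use the notation of [11]. Let $\mathcal C$ consist of the nonempty subsets of $S$ and the nonempty subsets of $T$. An arc *covers* the subsets of $S$ that it leaves and the subsets of $T$ that it enters. A set of arcs covers $U$ if one of its arcs does. For a function $z$ on sets, write $z(\mathcal X)=\sum_{U\in\mathcal X}z(U)$. Call $z:\mathcal C\to\mathbb R_+$ *feasible* if

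$$z(\{U\in\mathcal C: a\text{ covers }U\})\le w(a)\qquad\text{for all }a\in A.$$

A bibranching covers every member of $\mathcal C$. Summing over its arcs gives

$$z(\mathcal C)\le w(B)\qquad\text{for every feasible $z$ and every bibranching }B.\tag{1}$$

**Theorem** (Keijsper and Pendavingh [11]). *If $D$ contains a bibranching and $w:A\to\mathbb Z_+$, then in time $O(n'(m+n\log n))$ one can find a bibranching $B$ and an integral feasible $z$ with $w(B)=z(\mathcal C)$. In particular, $B$ has minimum weight.*

The existence of such a pair is Schrijver's min-max theorem, which our proof does not assume.

A family of nonempty sets is *laminar* if any two members are disjoint or nested. The *parent* of a nonmaximal member is the smallest member properly containing it. Laminar families, including the one that carries $z$, are stored by parent pointers.

We use two classical algorithms without modification. Both also appear in [11].

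**(A) The branching algorithm** ([4, 5, 9], with the implementation of [10]; see also [2]). *Let $G$ be a strongly connected digraph with $p$ vertices, $q$ arcs and nonnegative integer weights $w$. In time $O(q+p\log p)$ one can find a laminar family $\mathcal K$ containing $V(G)$ and all singletons, and $y:\mathcal K\to\mathbb Z_+$ with $y(V(G))=0$, with the following properties.*

- *(A1) Every arc $a$ satisfies $y(\{U\in\mathcal K: a\text{ enters }U\})\le w(a)$. Call $a$ **tight** if equality holds.*
- *(A2) Every $U\in\mathcal K$ is strongly connected by the tight arcs with both ends in $U$.*

*For any vertex $r$, a minimum-weight $r$-branching can be found within the same bound.*

The pair $(\mathcal K,y)$ is the record of the algorithm's contraction phase, which we recall. Start with the singletons and $y=0$. Until $V(G)\in\mathcal K$, take a maximal member $U$ for which no arc has been selected, raise $y(U)$ until an arc entering $U$ is tight, and select that arc. If the selected arcs now form a directed cycle on maximal members, add the union of those members to $\mathcal K$. Each step preserves (A1) and (A2).

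**(B) Successive shortest paths** ([6, 16], with the heaps of [8]). *Let $N$ be an acyclic network with $p$ nodes, $q$ arcs, integer costs $c$ and capacities in $\mathbb Z_+\cup\{\infty\}$. Suppose that it has a $\sigma$–$\tau$ flow of integer value $k\ge1$. In time $O(k(q+p\log p))$ one can find an integral flow $f$ of value $k$ and integer node potentials $\pi$ such that, for every arc $e=(u,v)$, the reduced cost $c_\pi(e)=c(e)+\pi(u)-\pi(v)$ satisfies*

$$c_\pi(e)\ge0\ \text{ if $f(e)$ is below capacity},\qquad c_\pi(e)\le0\ \text{ if }f(e)>0.\tag{2}$$

Here acyclicity gives initial potentials in linear time, and each unit of flow takes one run of Dijkstra's algorithm. Condition (2) is the usual optimality criterion: a flow has minimum cost for its value if and only if such potentials exist.

## 2. ALGORITHM

By reversing all arcs and exchanging $S$ and $T$ if necessary, we arrange that $n'=|T|$.

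The algorithm rests on the fact that a single pair $(\mathcal K,y)$ from (A) serves for every *set* of roots. For one root this is the expansion phase of the branching algorithm [5, 9, 10]. We grow the branching outwards along tight arcs, as in Frank's version of that algorithm [7].

**Lemma 1.** *Let $G,\mathcal K,y$ be as in (A), and let $\emptyset\ne R\subseteq V(G)$. There is an arc set $Q$ that becomes a branching rooted at $R$ when $R$ is contracted to one vertex, and that satisfies*

$$w(Q)\le y(\{U\in\mathcal K:U\cap R=\emptyset\}).$$

*Proof.* Start with $X=R$ and $Q=\emptyset$. While $X\ne V(G)$, take an inclusionwise minimal $U\in\mathcal K$ that meets both $X$ and its complement. One exists because $V(G)\in\mathcal K$. By (A2), there is a tight arc $(u,v)$ with $u\in U\cap X$ and $v\in U\setminus X$. Add this arc to $Q$ and add $v$ to $X$. The final $Q$ is a branching of the required kind.

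Suppose that the arc $(u,v)$ added in some step enters $U'\in\mathcal K$. Then $v\in U\cap U'$ and $u\in U\setminus U'$, so $U'\subsetneq U$ by laminarity. Since $v\notin X$, the minimality of $U$ shows that $X$ missed $U'$ before this step. From this step on, $X$ meets $U'$. Hence each member of $\mathcal K$ is entered by at most one arc of $Q$, and by none if it meets $R$. All arcs of $Q$ are tight, so summing their weights gives the bound. ∎

**Phase 1** (penalties).

1. Form $G_T$ from $D$ by contracting $S$ to a vertex $r$ and adding an arc $(t,r)$ of weight zero for each $t\in T$.
2. Apply (A) to $G_T$. Let $\mathcal L_T$ consist of the members of the resulting family that do not contain $r$, and keep their $y$-values.
3. Do the same in the reverse of $D$, with $S$ and $T$ exchanged. This gives a digraph $G_S$, a family $\mathcal L_S$ of subsets of $S$, and their $y$-values.

Both $G_T$ and $G_S$ are strongly connected, because $D$ contains a bibranching. The family $\mathcal L=\mathcal L_S\cup\mathcal L_T\subseteq\mathcal C$ is laminar and contains all singletons. Neither $\mathcal L$ nor $y$ will change again. By (A1), every $a\in A$ satisfies

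$$y(\{U\in\mathcal L_S:a\text{ covers }U\})\le w(a),\qquad y(\{U\in\mathcal L_T:a\text{ covers }U\})\le w(a).\tag{3}$$

Thus $y$ can fail to be feasible only on $S$–$T$ arcs, since no other arc covers sets on both sides. For a set $F$ of $S$–$T$ arcs, put

$$g(F)=w(F)+y(\{U\in\mathcal L:F\text{ does not cover }U\}).$$

Lemma 1 will let us complete $F$ to a bibranching of weight at most $g(F)$. To choose $F$, we use the standard representation of two laminar families by two trees joined at their leaves (cf. [14]).

The network $N$ has node set $\mathcal L\cup\{\sigma,\tau\}$. Regard $\sigma$ as the parent of the maximal members of $\mathcal L_S$, and $\tau$ as the parent of the maximal members of $\mathcal L_T$. The arcs of $N$ are as follows.

- Each $U\in\mathcal L$ is joined to its parent by two parallel arcs: a *bonus arc* of capacity $1$ and cost $-y(U)$, and a *free arc* of infinite capacity and cost $0$. They point towards $U$ if $U\subseteq S$, and away from $U$ if $U\subseteq T$.
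- Each $S$–$T$ arc $a=(s,t)$ of $D$ appears as an arc from $\{s\}$ to $\{t\}$, of infinite capacity and cost $w(a)$.
- There is a *bypass* from $\sigma$ to $\tau$, of infinite capacity and cost $0$.

This network is acyclic. Every $\sigma$–$\tau$ path other than the bypass contains exactly one $S$–$T$ arc $a$. Its remaining arcs are one bonus or free arc for each $U\in\mathcal L$ covered by $a$.

**Phase 2** (flow).

1. Apply (B) to $N$ with $k=|T|+1$, obtaining $f$ and $\pi$.
2. Let $F$ be the set of $S$–$T$ arcs that carry flow.
3. For $U\in\mathcal L$, let $d(U)$ be the reduced cost of its free arc, and put $z(U)=\min\{d(U),y(U)\}$. Put $z=0$ on $\mathcal C\setminus\mathcal L$.

The bypass guarantees that a flow of value $k$ exists. By (2), all arcs of infinite capacity have nonnegative reduced cost. Hence $z$ is nonnegative, and it is integral because $\pi$ and $y$ are. The next claim is the reason why $|T|+1$ units of flow are enough.

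**Claim 1.** $\pi(\sigma)=\pi(\tau)$.

*Proof.* The reduced cost of the bypass is $\pi(\sigma)-\pi(\tau)\ge0$. It therefore suffices to find a $\sigma$–$\tau$ path $P$ with $c(P)\ge0$ all of whose arcs carry flow, for then (2) gives

$$\pi(\sigma)-\pi(\tau)=c_\pi(P)-c(P)\le0.$$

If the bypass carries flow, take it as $P$. Otherwise all $|T|+1$ units use $S$–$T$ arcs, so at least two units enter some node $\{t\}$ with $t\in T$. Every $U\in\mathcal L_T$ containing $t$ then sends at least two units to its parent, so its free arc carries flow. Let $P$ follow flow-carrying arcs from $\sigma$ to $\{t\}$, and then these free arcs to $\tau$. If $a$ is the $S$–$T$ arc of $P$, then by (3),

$$c(P)\ge w(a)-y(\{U\in\mathcal L_S:a\text{ covers }U\})\ge0.\qquad∎$$

**Claim 2.** *The function $z$ is feasible, and $g(F)\le z(\mathcal C)$.*

*Proof.* By Claim 1, the cost of any $\sigma$–$\tau$ path or flow equals its reduced cost.

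For arcs inside $S$ or inside $T$, feasibility follows from $z\le y$ and (3). For an $S$–$T$ arc $a$, consider the $\sigma$–$\tau$ path consisting of $a$ and free arcs. Equating its cost and its reduced cost gives

$$w(a)=c_\pi(a)+d(\{U\in\mathcal L:a\text{ covers }U\})\ge z(\{U\in\mathcal L:a\text{ covers }U\}).$$

So $z$ is feasible.

Next consider the reduced cost $\sum_e c_\pi(e)f(e)$ of the flow. By (2), an arc of infinite capacity contributes $0$. The bonus arc of $U$ has capacity $1$ and reduced cost $d(U)-y(U)$, so by (2) it contributes $\min\{0,d(U)-y(U)\}=z(U)-y(U)$. Hence

$$\sum_e c(e)f(e)=z(\mathcal L)-y(\mathcal L).$$

On the other hand, each arc of $F$ carries at least one unit and has nonnegative cost, while the bonus arc of $U$ can carry flow only if $F$ covers $U$. Hence

$$\sum_e c(e)f(e)\ge w(F)-y(\{U\in\mathcal L:F\text{ covers }U\})=g(F)-y(\mathcal L).$$

Comparing the two expressions gives $g(F)\le z(\mathcal L)=z(\mathcal C)$. ∎

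**Phase 3** (completion).

1. In $G_T$, let $R$ consist of $r$ and the ends in $T$ of the arcs of $F$. Contract $R$, and use (A) to find a minimum-weight branching $Q_T$ rooted at it.
2. Find $Q_S$ in $G_S$ in the same way, using the ends in $S$ of the arcs of $F$. Restore the original direction of its arcs.
3. Output $B=F\cup Q_S\cup Q_T$ and $z$.

The arcs added in Phase 1 have head $r$, so neither branching uses them. Thus $B\subseteq A$.

**Claim 3.** *The set $B$ is a bibranching, and $w(B)\le g(F)$.*

*Proof.* Each vertex of $T$ is reached along $Q_T$ from $S$ or from the head of an arc of $F$. It is therefore reached from $S$ in $B$. Symmetrically, each vertex of $S$ reaches $T$.

In the family computed for $G_T$, the members disjoint from $R$ are exactly the members of $\mathcal L_T$ that $F$ does not cover. Lemma 1 and the minimality of $Q_T$ give

$$w(Q_T)\le y(\{U\in\mathcal L_T:F\text{ does not cover }U\}).$$

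The same holds for $Q_S$ and $\mathcal L_S$. Adding these two bounds and $w(F)$ proves the claim. ∎

Claims 2 and 3, together with (1), give

$$w(B)\le g(F)\le z(\mathcal C)\le w(B).$$

So $w(B)=z(\mathcal C)$, and by (1) both $B$ and $z$ are optimal.

## 3. COMPLEXITY

Phases 1 and 3 each apply (A) twice, to digraphs with at most $n$ vertices and $m+n$ arcs. These digraphs can be built in linear time, so the two phases take time $O(m+n\log n)$.

By laminarity, $|\mathcal L|\le(2|S|-1)+(2|T|-1)$. Hence $N$ has at most $2n$ nodes and $m+4n$ arcs, and it can be built in linear time from the parent pointers. Since $k=n'+1$, applying (B) takes time $O(n'(m+n\log n))$. Reading off $F$ and $z$ takes linear time. This completes the proof of the Theorem. ∎

The proofs use nothing about how $f$ was found, and Phase 3 does not need $\pi$. So any integral minimum-cost flow of value $n'+1$ yields a minimum-weight bibranching. As $N$ is acyclic, its infinite capacities may be replaced by $n'+1$ when computing such a flow. By (3), its costs have absolute value at most $W$. We obtain the following.

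**Corollary.** *For weights in $\{0,\dots,W\}$, finding a minimum-weight bibranching reduces, with $O(m+n\log n)$ additional work, to finding one integral minimum-cost flow in a network with $O(n)$ nodes, $O(m)$ arcs, capacities at most $n'+1$ and integer costs of absolute value at most $W$.*

For example, van den Brand et al. [3] find exact minimum-cost flows deterministically in time $m^{1+o(1)}$ when demands, capacities and costs are polynomially bounded integers. The same bound therefore holds for minimum-weight bibranching with polynomially bounded integer weights.
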